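# Gentle Decoding at Constant Error and a Fano Inequality for Accessible Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a code of rate $R$ and maximal error $\varepsilon\in(0,1)$ for $n$ uses of a finite classical-quantum channel. Cheng, Datta and Rouzé [arXiv:1905.00874] proved that the entropy of the message conditioned on the quantum output is $O(\sqrt n)$. We ask how much entropy can remain after the best measurement of that output. The worst case is $n\varepsilon\min\{R,\Delta(R)\}+o(n)$, where $\Delta(R)$ is a single-letter quantum discord, whenever the supports of the output states satisfy an algebraic condition. The formula covers all channels with full-rank outputs, all binary-input channels and all finite constellations of coherent states. For other channels it remains a lower bound on the worst case, and for the four BB84 states it is not exact. The main tool is a gentle measurement theorem for constant error probability. Under the same condition, every decoder can be modified, at vanishing cost in success probability, so that it asymptotically conserves all averages of single-site observables.

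## 1. Introduction

Fano's inequality [1] turns a bound on decoding errors into a bound on entropy. Suppose that Alice sends one of $e^{nR}$ equally likely messages through $n$ uses of a channel, and that Bob's guess $\widehat M$ is wrong with probability at most $\varepsilon$. Then

$$H(M|\widehat M)\le \varepsilon nR+\log 2. \tag{1}$$

For a classical discrete memoryless channel, much more is true if the error bound holds for every codeword. The blowing-up method [2, 3] shows that the entropy of the message given the whole output is $o(n)$, and Liu, van Handel and Verdú [4] improved this to $O(\sqrt n)$. Even when decoding fails, Bob's record nearly determines the message.

Cheng, Datta and Rouzé [6], building on [5], extended this to classical-quantum (c-q) channels with randomized encoders. Their second-order Fano-type inequality,

$$H(M|B^n)=O(\sqrt n), \tag{2}$$

is the basis of their strong converse for degraded broadcast channels.

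Inequality (1) concerns a measurement outcome, whereas (2) concerns a system that has not yet been measured. Let $H_{\rm acc}(M|B^n)$ be the infimum of $H(M|Z)$ over the outcomes $Z$ of measurements on $B^n$. In this paper we ask:

*How large can $H_{\rm acc}(M|B^n)$ be for a code of rate $R$ and maximal error $\varepsilon$?*

The answer involves

$$\Delta_{\mathscr W}(R):=\max_{P_X:\ I(X;B)\ge R}\big\{I(X;B)-I_{\rm acc}(X;B)\big\}. \tag{3}$$

The difference in braces is the quantum discord [7] of one channel use, with $B$ the measured system. For a class of channels that we call *tappable*, we show that the worst case is

$$H_{\rm acc}(M|B^n)=n\,\varepsilon\min\{R,\Delta_{\mathscr W}(R)\}+o(n) \tag{4}$$

at every rate up to capacity and every $\varepsilon\in(0,1)$. Tappability depends only on the supports of the output states. It holds if the supports have a nonzero vector in common, or if they are linearly independent and pairwise non-orthogonal.

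The factor $\varepsilon$ in front of the discord is the delicate part of (4). Bob can run the decoder, which finds the message with probability at least $1-\varepsilon$. Alternatively, he can measure each output separately, which leaves at most about $n\Delta_{\mathscr W}(R)$ of entropy. To obtain (4) he must do both, so a failed decoding attempt must not destroy what the second measurement needs. We prove that this can always be arranged for tappable channels. For the BB84 channel it cannot.

Several earlier works are close to this question. Beigi and Tomamichel [8] and Cheng and Tomamichel [9] recently proved strong converses for all finite-dimensional quantum channels. Those theorems bound the size of a code, rather than what a measurement can extract from a given code.

The gap between Holevo and accessible information is the subject of information locking. The example of DiVincenzo *et al.* [10], read as a code with $\varepsilon=1/2$, already shows that (2) can fail for $H_{\rm acc}$. Dupuis *et al.* [11] found a sharp transition between locking and decodability for Haar-random encodings. Discord was related to locking in [12], and differences of Holevo and accessible information appear in the bounds on locking capacities in [13, 14].

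The gentle measurement lemma [15] needs a nearly certain outcome, and the gentle measurements of [16, 17] are noisy measurements of slowly varying statistics. Our gentleness theorem starts from an arbitrary decoder and controls a weaker notion of disturbance. To our knowledge, neither it nor formula (4) has appeared before.

**Organization of the paper:** Section 2 fixes notation and defines tappable channels, and Section 3 states the results. Section 4 proves the gentle decoding theorem. Section 5 proves the Fano-type inequality, and Section 6 constructs codes that meet it. Two auxiliary lemmas are proved in the appendices.

## 2. Notations and Definitions

Hilbert spaces are finite-dimensional, alphabets and POVMs are finite, and logarithms are natural. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $H$ for entropy, $D$ for relative entropy and $h$ for binary entropy.

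A c-q channel $\mathscr W$ maps $x\in\mathcal X$ to a state $\rho^x$ on $\mathcal H_B$. Without loss of generality the supports of the $\rho^x$ span $\mathcal H_B$. Put $d:=\dim\mathcal H_B$ and $\rho^{x^n}:=\rho^{x_1}\otimes\cdots\otimes\rho^{x_n}$.

For an input distribution $P$, let $\rho_P:=\sum_xP(x)\rho^x$ and $\chi(P):=I(X;B)$. The capacity is $C:=\max_P\chi(P)$. A POVM $F=\{F_y\}_{y\in\mathcal Y}$ induces the classical channel $W_F(y|x):=\operatorname{Tr}[\rho^xF_y]$, whose mutual information we denote by $I_F(P)$. Set

$$I_{\rm acc}(P):=\sup_FI_F(P),\qquad \Delta(P):=\chi(P)-I_{\rm acc}(P).$$

The functions $I_F$ have a modulus of continuity depending only on $|\mathcal X|$. Hence $\Delta$ is continuous, and the maximum in (3) exists for $0\le R\le C$. By Holevo's theorem [18], $\Delta(P)\ge0$, and for $P$ of full support equality holds if and only if the states $\rho^x$ commute.

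### 2.1. Codes

A code of length $n$ consists of codewords $x^n(m,k)$ for $(m,k)\in\mathcal M\times\mathcal K$, a distribution $q$ on $\mathcal K$, and a POVM $\{\Pi^m\}_{m\in\mathcal M}$. The message $M$ is uniform, and Alice draws $K\sim q$ independently and privately. Put

$$p(m,k):=\operatorname{Tr}\big[\rho^{x^n(m,k)}\Pi^m\big].$$

The code has *maximal error at most* $\varepsilon$ if $p(m,k)\ge1-\varepsilon$ for all $(m,k)$. It satisfies the weaker *geometric average error criterion* if

$$\mathbb E\log p(M,K)\ge\log(1-\varepsilon). \tag{5}$$

A sequence of codes has rate $R$ if $\frac1n\log|\mathcal M|\to R$.

**Theorem 1** (Cheng, Datta and Rouzé [6, Theorem 3]). *Every code satisfying (5) with $\varepsilon\in(0,1)$ obeys*

$$H(M|B^n)\le 2\sqrt{nd\log\tfrac1{1-\varepsilon}}+\log\tfrac1{1-\varepsilon}.$$

The quantity we study is

$$\mathsf H_{\mathscr W}(R,\varepsilon):=\sup\ \limsup_{n\to\infty}\frac1nH_{\rm acc}(M|B^n),$$

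where the supremum is over code sequences of rate $R$ and maximal error at most $\varepsilon$. Our upper bounds use only (5), so all results also hold under that criterion.

### 2.2. Tappable channels

**Definition 2.1.** Let $\mathcal A$ be the space of operators $V$ on $\mathcal H_B$ that map $\operatorname{supp}\rho^x$ into itself for every $x$. The channel is *tappable* if the products $V^\dagger V'$, with $V,V'\in\mathcal A$, span all operators on $\mathcal H_B$.

The name refers to the weak coupling to an environment constructed in Section 4.

**Lemma 2.** *A channel is tappable in either of the following cases:*

*(a) the supports of its outputs have a common nonzero vector;*

*(b) the supports are linearly independent subspaces, no two of which are orthogonal.*

*Proof.* (a) Let $w$ be a common unit vector. Then $|w\rangle\langle a|\in\mathcal A$ for every vector $a$, and the products give every $|a\rangle\langle a'|$.

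(b) Let $E_x$ be the oblique projections of the direct sum $\mathcal H_B=\bigoplus_x\operatorname{supp}\rho^x$. Given $x,x'$, possibly equal, choose $w,w'$ in the respective supports with $\langle w|w'\rangle=1$. The operators $V=|w\rangle\langle a|E_x$ and $V'=|w'\rangle\langle a'|E_{x'}$ lie in $\mathcal A$, and $V^\dagger V'=E_x^\dagger|a\rangle\langle a'|E_{x'}$. Summing over $x,x'$ gives $|a\rangle\langle a'|$. ∎

Case (a) includes full-rank outputs. Case (b) includes any finite set of distinct coherent states. A binary-input channel with non-orthogonal outputs falls under (a) or (b).

## 3. Main Results

Throughout, $0<R\le C$ and $0<\varepsilon<1$.

**Result 1 [Exact Fano inequality, Corollary 10].** If $\mathscr W$ is tappable or has binary input, then

$$\mathsf H_{\mathscr W}(R,\varepsilon)=\varepsilon\min\{R,\Delta_{\mathscr W}(R)\}.$$

**Result 2 [Arbitrary channels, Corollary 11].** Every c-q channel satisfies

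$$\varepsilon\min\{R,\Delta_{\mathscr W}(R)\}\le\mathsf H_{\mathscr W}(R,\varepsilon)\le\min\{\varepsilon R,\Delta_{\mathscr W}(R)\}. \tag{6}$$

For $R\le\max_P\Delta(P)$ the bounds coincide, so the ordinary Fano inequality (1) is optimal to first order. For $R<C$, a sublinear bound on $H_{\rm acc}$ holds for all codes if and only if the outputs commute.

**Result 3 [Gentle decoding, Theorem 3].** For a tappable channel, any decoder can be replaced by an instrument that loses $O(n^{-1/12})$ in each success probability and changes each average of bounded single-site observables by $O(n^{-1/12})$ in operator norm.

We do not determine $\mathsf H_{\mathscr W}$ in general for non-tappable channels at rates above $\max_P\Delta(P)$, nor the order of the $o(n)$ term in (4).

**Proof Ingredients:** As in [4, 5, 6], we smooth the decoder with a small amount of noise. Here the purpose is different: an observable that can be read from the environment of the noise almost commutes with the smoothed decoder. This leads to Result 3. Theorem 1 then provides a product measurement that narrows the message to a list of exponent close to $\Delta_{\mathscr W}(R)$, and this measurement still works after gentle decoding. For the lower bound we use random codes whose total size is tuned to second order.

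## 4. Gentle Decoding at Constant Error

A *macroscopic observable* is an operator $\bar O=\frac1n\sum_{i=1}^nO_i$, where $O_i$ is Hermitian, acts on the $i$-th factor, and has norm at most one. The $O_i$ may differ from site to site.

**Theorem 3** (Gentle decoding). *Let $\mathscr W$ be tappable. There is a constant $c_{\mathscr W}$ such that the following holds for $n\ge2$, with $\delta_n:=c_{\mathscr W}n^{-1/12}$. For every POVM $\{\Pi^m\}_{m\in\mathcal M}$ on $\mathcal H_B^{\otimes n}$ there are operators $L_m\ge0$, indexed by $\mathcal M\cup\{\perp\}$, with $\sum_mL_m^2=\mathbb I$ and*

$$\operatorname{Tr}[\rho^{x^n}L_m^2]\ge\operatorname{Tr}[\rho^{x^n}\Pi^m]-\delta_n\quad\text{for all }m\in\mathcal M,\ x^n\in\mathcal X^n, \tag{7}$$

$$\Big\|\sum_{m\in\mathcal M\cup\{\perp\}}L_m\bar OL_m-\bar O\Big\|\le\delta_n\quad\text{for every macroscopic observable }\bar O. \tag{8}$$

*Remark 4.1.* The bounds depend neither on $|\mathcal M|$ nor on the error probability. One instrument serves all $\bar O$, including those that depend on the transmitted codeword, which Bob does not know.

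*Proof.* Put $t:=n^{-7/12}$ and $\eta:=n^{-1/12}$. Implied constants depend only on $\mathscr W$.

**Step 1: a weak tap.** Choose a basis $V_1,\dots,V_r$ of $\mathcal A$, scaled so that $G:=\sum_jV_j^\dagger V_j\le\mathbb I$. Define an isometry into $\mathcal H_B\otimes\mathcal H_E$, with $\mathcal H_E=\mathbb C^{r+1}$, by

$$U:=J\otimes|0\rangle+\sqrt t\sum_{j=1}^rV_j\otimes|j\rangle,\qquad J:=\sqrt{\mathbb I-tG}.$$

Let $\mathcal T(\rho):=\operatorname{Tr}_E[U\rho U^\dagger]$. Then $\mathcal T(\rho^x)=J\rho^xJ+t\beta^x$, where $\beta^x:=\sum_jV_j\rho^xV_j^\dagger$ is supported in $\operatorname{supp}\rho^x$.

Recall the Bures metric on positive operators, $b(\alpha,\alpha'):=\min\{\|X-X'\|_2:XX^\dagger=\alpha,\ X'X'^\dagger=\alpha'\}$, where $X,X'$ may be rectangular. The block rows $(J\sqrt{\rho^x},\sqrt{t\beta^x})$ and $(\sqrt{\rho^x},\sqrt{t\beta^x})$ give

$$b(\mathcal T(\rho^x),\rho^x+t\beta^x)\le\|J-\mathbb I\|\le t.$$

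The square root is smooth on positive definite operators on $\operatorname{supp}\rho^x$, so also $b(\rho^x+t\beta^x,\rho^x)=O(t)$. The fidelity between $\mathcal T(\rho^x)$ and $\rho^x$ is therefore $1-O(t^2)$. Since fidelity is multiplicative,

$$\big\|\mathcal T^{\otimes n}(\rho^{x^n})-\rho^{x^n}\big\|_1=O(t\sqrt n)=O(\eta). \tag{9}$$

**Step 2: reading observables from the environment.** By tappability, the linear map $c\mapsto\sum_{j,k}c_{jk}V_j^\dagger V_k$ is onto, and it preserves adjoints. Hence there is a constant $\kappa_0$ such that each Hermitian $O$ with $\|O\|\le1$ has a Hermitian preimage $c$ with $\|c\|\le\kappa_0$. The observable $\widetilde O:=t^{-1}\sum_{j,k\ge1}c_{jk}|j\rangle\langle k|$ on $E$ satisfies

$$U^\dagger\widetilde OU=O,\qquad U^\dagger\widetilde O^2U\le(\kappa_0^2/t)\,\mathbb I.$$

Thus $\Upsilon_O:=\widetilde OU-UO$ obeys $U^\dagger\Upsilon_O=0$ and $\Upsilon_O^\dagger\Upsilon_O=U^\dagger\widetilde O^2U-O^2\le(\kappa_0^2/t)\mathbb I$.

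Fix a macroscopic observable $\bar O$. Put $\mathsf U:=U^{\otimes n}$ and $\bar O_E:=\frac1n\sum_i\widetilde O_i$. Then

$$\Upsilon:=\bar O_E\mathsf U-\mathsf U\bar O=\frac1n\sum_{i=1}^nU^{\otimes(i-1)}\otimes\Upsilon_{O_i}\otimes U^{\otimes(n-i)}.$$

The summands have mutually orthogonal ranges, so $\|\Upsilon\|\le\zeta:=\kappa_0/\sqrt{nt}$.

Define the smoothed POVM $A_m:=\mathsf U^\dagger(\Pi^m\otimes\mathbb I)\mathsf U$. Since $\Pi^m$ commutes with $\bar O_E$,

$$[A_m,\bar O]=\Upsilon^\dagger\Pi^m\mathsf U-\mathsf U^\dagger\Pi^m\Upsilon.$$

For a family of operators, write $\|(Z_m)\|_{\rm c}:=\|\sum_mZ_m^\dagger Z_m\|^{1/2}$, the norm of the column they form. From $\sum_m(\Pi^m)^2\le\mathbb I$ we obtain

$$\big\|([A_m,\bar O])\big\|_{\rm c}\le2\zeta. \tag{10}$$

**Step 3: the Kraus operators.** The square root is singular at zero, so we suppress the small eigenvalues of $A_m$ and assign their weight to $\perp$. Set

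$$L_m:=\sqrt{1-\eta}\,A_m(A_m+\eta)^{-1/2},\qquad \Sigma:=\sum_{m\in\mathcal M}L_m^2,\qquad L_\perp:=\sqrt{\mathbb I-\Sigma}.$$

These operators do not depend on $\bar O$. We have $A_m-2\eta\le L_m^2\le(1-\eta)A_m$. The upper bound gives $L_\perp\ge\sqrt\eta\,\mathbb I$. The lower bound and (9) give (7).

For $v>0$ let $g_v(s):=s/(s+v)$. The resolvent identity gives

$$[g_v(A_m),\bar O]=(A_m+v)^{-1}[A_m,\bar O]\,\big(\mathbb I-g_v(A_m)\big).$$

By (10), each $[A_m,\bar O]$ has norm at most $2\zeta$. Moreover $g_v(s)^2\le s/(4v)$, so $\sum_mg_v(A_m)^2\le\mathbb I/(4v)$. It follows that $\|([A_m,\bar O]g_v(A_m))\|_{\rm c}\le\zeta v^{-1/2}$, and hence

$$\big\|([g_v(A_m),\bar O])\big\|_{\rm c}\le2\zeta v^{-1}+\zeta v^{-3/2}.$$

Integrating this bound with the representation $s(s+\eta)^{-1/2}=\frac1\pi\int_0^\infty g_{u+\eta}(s)\,u^{-1/2}\,du$ yields

$$\big\|([L_m,\bar O])_{m\in\mathcal M}\big\|_{\rm c}\le\frac{2\zeta}{\sqrt\eta}+\frac{2\zeta}{\pi\eta}\le\frac{3\zeta}{\eta}. \tag{11}$$

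Since $\|(L_m)\|_{\rm c}\le1$, the operator $\sum_{m\in\mathcal M}L_m[L_m,\bar O]$ has norm at most $3\zeta/\eta$. Subtracting its adjoint gives $[\Sigma,\bar O]$, so $\|[\Sigma,\bar O]\|\le6\zeta/\eta$.

The commutator $Z:=[L_\perp,\bar O]$ solves $L_\perp Z+ZL_\perp=-[\Sigma,\bar O]$. Therefore

$$Z=-\int_0^\infty e^{-sL_\perp}[\Sigma,\bar O]e^{-sL_\perp}\,ds,\qquad\|Z\|\le3\zeta\eta^{-3/2}.$$

Finally, summing over $\mathcal M\cup\{\perp\}$,

$$\Big\|\sum_mL_m\bar OL_m-\bar O\Big\|=\Big\|\sum_mL_m[\bar O,L_m]\Big\|\le6\zeta\eta^{-3/2}=6\kappa_0n^{-1/12}.$$

This proves (8). ∎

Because the Kraus operators are Hermitian, (8) controls the whole distribution of a subsequent product measurement.

**Corollary 4.** *In the setting of Theorem 3, let $F$ be a POVM with $F_y\ge\phi\mathbb I$ for all $y$, where $\phi>0$. Let $Q_{x^n}$ be the outcome distribution of $F^{\otimes n}$ on $\omega:=\sum_mL_m\rho^{x^n}L_m$. Then, for every $x^n$,*

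$$D\big(Q_{x^n}\,\big\|\,W_F^{\otimes n}(\cdot|x^n)\big)\le n\delta_n\log(nd)+2+1/\phi=o(n).$$

*Proof.* Let $\tau^x:=(1-\frac1n)\rho^x+\frac1{nd}\mathbb I$. The map $\rho\mapsto\sum_mL_m\rho L_m$ is a unital channel, so $H(\omega)\ge H(\rho^{x^n})$. The operator $-\log\tau^{x^n}$ is $n\log(nd)$ times a macroscopic observable. By (8),

$$D(\omega\|\tau^{x^n})\le D(\rho^{x^n}\|\tau^{x^n})+n\delta_n\log(nd)\le2+n\delta_n\log(nd),$$

where we used $\tau^x\ge(1-\frac1n)\rho^x$. Now apply data processing for $F^{\otimes n}$. Since $\operatorname{Tr}[\tau^xF_y]\le(1+\frac1{n\phi})W_F(y|x)$, changing the reference distribution to $W_F^{\otimes n}(\cdot|x^n)$ costs at most $1/\phi$. ∎

## 5. Fano-Type Inequality for the Accessible Information

**Theorem 5.** *Let $0<R\le C$ and $0<\varepsilon<1$. For any c-q channel, every sequence of codes of rate $R$ satisfying (5) obeys*

$$H_{\rm acc}(M|B^n)\le n\min\{\varepsilon R,\Delta_{\mathscr W}(R)\}+o(n). \tag{12}$$

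*If the channel is tappable, then*

$$H_{\rm acc}(M|B^n)\le n\,\varepsilon\min\{R,\Delta_{\mathscr W}(R)\}+o(n). \tag{13}$$

We first construct Bob's fallback measurement. The next two lemmas hold for every c-q channel, and the first is proved in Appendix A.

**Lemma 6.** *For $0<R\le C$ and $\gamma>0$ there are $\beta>0$ and a POVM $F$ on $\mathcal H_B$, with positive definite elements, such that the following holds. For every $n$ and every joint distribution of $(M,X^n)$ with $I(M;B^n)\ge n(R-\beta)$, the outcome $Y^n$ of $F^{\otimes n}$ satisfies*

$$H(M|Y^n)\le H(M|B^n)+n(\Delta_{\mathscr W}(R)+\gamma).$$

To combine this with Corollary 4, we need a version with exponentially small failure probability. We obtain it by a change of measure in the spirit of [19], together with Marton's inequality [20]. The latter states that a product distribution $Q_0$ on $\mathcal Y^n$ can be coupled with any distribution $Q$ so that the expected Hamming distance is at most $\sqrt{nD(Q\|Q_0)/2}$.

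**Lemma 7.** *With $R,\gamma,F$ as in Lemma 6, put $\ell:=e^{n(\Delta_{\mathscr W}(R)+2\gamma)}$. There is $c>0$ such that every code with $\log|\mathcal M|\ge n(R-c)$ admits lists $\mathcal L(y^n)\subseteq\mathcal M$ of size at most $\ell$ for which the set*

$$\mathcal B:=\big\{(m,k):\ p(m,k)\ge e^{-cn}\ \text{ and }\ \Pr[m\notin\mathcal L(Y^n)\mid m,k]\ge e^{-cn}\big\}$$

*has probability less than $2e^{-cn}$.*

*Proof.* Let $\pi$ be the law of $(M,K,Y^n)$, and set $\mathcal L(y^n):=\{m:\pi(m|y^n)\ge1/\ell\}$. Put $\delta:=e^{-cn}$ and suppose that $\pi(\mathcal B)\ge2\delta$.

Let $\mathcal B_m:=\{k:(m,k)\in\mathcal B\}$ and $\mathcal M':=\{m:q(\mathcal B_m)\ge\delta\}$. Then $|\mathcal M'|\ge\delta|\mathcal M|$. Draw $M'$ uniformly from $\mathcal M'$, and draw $K'$ from $q(\cdot|\mathcal B_{M'})$. The law of $(M',K')$ is at most $\delta^{-2}\pi$ pointwise.

This is again a code in the sense of Section 2.1. Its private randomness is a tuple of independent keys, one for each message, and decoder outcomes outside $\mathcal M'$ are reassigned arbitrarily. All its success probabilities are at least $\delta$. From now on, $B^n$ and $Y^n$ denote its outputs.

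Theorem 1 gives $H(M'|B^n)\le na$, where $a:=2\sqrt{dc}+c$. Hence $I(M';B^n)\ge n(R-2c-a)$. For small $c$, Lemma 6 applies and yields

$$H(M'|Y^n)\le n(\Delta_{\mathscr W}(R)+\gamma+a). \tag{14}$$

Given $(M',K')$, let $\widetilde Y^n$ have the law of $Y^n$ conditioned on $M'\notin\mathcal L(Y^n)$. This event has conditional probability at least $\delta$. Marton's inequality therefore couples $Y^n$ and $\widetilde Y^n$ at expected Hamming distance at most $n\theta$, where $\theta:=\sqrt{c/2}$. For $\theta\le1/2$, applying Fano's inequality to each letter gives

$$H(M'|\widetilde Y^n)\le H(M'|Y^n)+H(Y^n|\widetilde Y^n)\le H(M'|Y^n)+n\big(h(\theta)+\theta\log|\mathcal Y|\big). \tag{15}$$

On the other hand, the law $\tilde\pi$ of $(M',\widetilde Y^n)$ is at most $\delta^{-3}\pi_{MY^n}$, and it is supported where $\pi(m|y^n)<1/\ell$. By the chain rule for relative entropy,

$$H(M'|\widetilde Y^n)\ge\mathbb E_{\tilde\pi}\log\frac1{\pi(m|y^n)}-D(\tilde\pi\|\pi_{MY^n})\ge\log\ell-3cn. \tag{16}$$

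Together, (14)–(16) imply $\gamma\le a+3c+h(\theta)+\theta\log|\mathcal Y|$. This is false for sufficiently small $c$, chosen independently of $n$ and of the code. ∎

*Proof of Theorem 5.* By Jensen's inequality, (5) implies $\mathbb E\,p(M,K)\ge1-\varepsilon$. Thus (1) gives $H_{\rm acc}(M|B^n)\le\varepsilon nR+o(n)$.

Fix $\gamma>0$ and take $F,c,\ell,\mathcal L$ from Lemma 7. By (5) and Markov's inequality, $\Pr[p(M,K)<e^{-cn}]=O(1/n)$. Hence, with probability $1-o(1)$, the pair $(M,K)=(m,k)$ satisfies

$$W_F^{\otimes n}\big(\{y^n:m\notin\mathcal L(y^n)\}\,\big|\,x^n(m,k)\big)<e^{-cn}. \tag{17}$$

Measuring $F^{\otimes n}$ therefore leaves entropy at most $\log2+\log\ell+o(1)\log|\mathcal M|$. Letting $\gamma\to0$ proves (12).

Now let the channel be tappable. Bob applies the instrument of Theorem 3, with outcome $\widehat M$, and then measures $F^{\otimes n}$, with outcome $Y^n$. By (7), $\Pr[\widehat M\ne M]\le\varepsilon+\delta_n$.

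For any event $\mathcal E$, data processing gives $Q(\mathcal E)\log(1/Q_0(\mathcal E))\le D(Q\|Q_0)+\log2$. Combining this with (17) and Corollary 4 shows that $\Pr[M\notin\mathcal L(Y^n)]=o(1)$ for the sequential measurement as well.

Consider three cases: $\widehat M=M$; $\widehat M\ne M$ and $M\in\mathcal L(Y^n)$; and neither. Conditioning on which case occurs gives

$$H(M|\widehat M,Y^n)\le\log3+(\varepsilon+\delta_n)\log\ell+o(1)\log|\mathcal M|=n\varepsilon(\Delta_{\mathscr W}(R)+2\gamma)+o(n).$$

Letting $\gamma\to0$ and combining with the bound $\varepsilon nR+o(n)$ proves (13). ∎

## 6. Optimality of the Fano-Type Inequality

**Theorem 8.** *For every c-q channel, $0<R\le C$ and $0<\varepsilon<1$, there is a sequence of codes with randomized encoders, of rate $R$ and maximal error at most $\varepsilon$, such that*

$$H_{\rm acc}(M|B^n)\ge n\,\varepsilon\min\{R,\Delta_{\mathscr W}(R)\}-o(n).$$

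The proof uses three known inequalities.

* *Hayashi–Nagaoka* [21, Lemma 2]. For $0\le S\le\mathbb I$, $T\ge0$ and $b>0$,
$$\mathbb I-(S+T)^{-1/2}S(S+T)^{-1/2}\le(1+b)(\mathbb I-S)+(2+b+b^{-1})T.$$

* *Symmetrization and contraction* [22, Lemma 6.3 and Theorem 4.12]. Let $X_i$ be independent, let $\mathsf r_i$ be independent uniform signs, and let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. For any bounded class of real functions $f$,
$$\mathbb E\sup_f\Big|\sum_i\big(\varphi(f(X_i))-\mathbb E\varphi(f(X_i))\big)\Big|\le4\,\mathbb E\sup_f\Big|\sum_i\mathsf r_if(X_i)\Big|.$$

* *Matrix Bernstein* [23, Theorem 6.1.1]. For independent centered Hermitian matrices $Z_i$ of size $d'$ with $\|Z_i\|\le b$,
$$\mathbb E\Big\|\sum_iZ_i\Big\|\le\sqrt{2\Big\|\sum_i\mathbb EZ_i^2\Big\|\log(2d')}+\frac b3\log(2d').$$

Reducing a uniform deviation to the norm of a random matrix sum in this way follows an idea of Rudelson [24]. We also need a tail bound for independent inputs, proved in Appendix B.

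**Lemma 9.** *Let $P$ have full support and let $\gamma>0$. There is $c>0$ with the following property. For any $n$ and any POVM $\{\Lambda_z\}$ on $\mathcal H_B^{\otimes n}$ with nonzero elements, put $r_z:=\operatorname{Tr}[\rho_P^{\otimes n}\Lambda_z]$ and $g_z(x^n):=\operatorname{Tr}[\rho^{x^n}\Lambda_z]/r_z$. Then*

$$\sum_zr_z\,\mathbb E_{P^{\otimes n}}\Big[g_z\,\mathbf 1\big\{g_z>e^{n(I_{\rm acc}(P)+\gamma)}\big\}\Big]\le e^{-cn}.$$

*Proof of Theorem 8.* If $\Delta_{\mathscr W}(R)=0$, the claim is the direct coding theorem (see [15]). So assume $\Delta_{\mathscr W}(R)>0$. In particular, the outputs do not all commute.

**Step 1: choice of parameters.** Consider states $\rho=\sum_i\lambda_iE_i$ and $\sigma=\sum_j\mu_jQ_j>0$, each written with distinct eigenvalues. Let $\xi(\rho,\sigma)$ take the value $\log(\lambda_i/\mu_j)$ with probability $\lambda_i\operatorname{Tr}[E_iQ_j]$. This is the Nussbaum–Szkoła variable [25]. Its mean is $D(\rho\|\sigma)$, and under tensor products it is distributed as a sum of independent variables.

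For $P$ of full support, put $v(P):=\sum_xP(x)\operatorname{Var}\xi(\rho^x,\rho_P)$. If $v(P)=0$, then each eigenspace of $\rho^x$ with positive eigenvalue overlaps only one eigenspace of $\rho_P$, so $[\rho^x,\rho_P]=0$ for all $x$. This condition is linear in $P$ and fails at some vertex of the simplex. Hence the distributions of full support with $v(P)>0$ are dense.

Fix such a $P$ with $\Delta(P)>0$, and numbers

$$0<R'<\chi(P),\qquad0<\varepsilon'<\varepsilon,\qquad0<\lambda<\min\{R',\Delta(P)\}.$$

We construct codes of rate $R'$ and maximal error at most $\varepsilon$ with $H_{\rm acc}(M|B^n)\ge n\varepsilon'\lambda-o(n)$. The theorem then follows by a diagonal argument, in which $P$ tends to a maximizer in (3) and $(R',\varepsilon',\lambda)$ tends to $(R,\varepsilon,\min\{R,\Delta_{\mathscr W}(R)\})$.

Write $\sigma:=\rho_P^{\otimes n}=\sum_{j=1}^\nu\mu_jQ_j$, where $\nu\le(n+1)^d$. Let $\mathsf T$ be a type class whose type is within $O(1/n)$ of $P$. The uniform distribution on $\mathsf T$ is at most $\kappa P^{\otimes n}$, where $\kappa:=1/P^{\otimes n}(\mathsf T)$ is polynomially bounded in $n$. We call a quantity *negligible* if it decays faster than every power of $n$.

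Set $|\mathcal M|:=\lceil e^{nR'}\rceil$, and choose $|\mathcal K|$ so that $N:=|\mathcal M||\mathcal K|$ satisfies

$$\log N=n\chi(P)+\sqrt{nv(P)}\,\Phi^{-1}(\varepsilon')+o(1),$$

where $\Phi$ is the standard normal distribution function. Let $q$ be uniform, and draw the $N$ codewords $u(m,k)$ independently and uniformly from $\mathsf T$. Put $\tau_\pm:=Ne^{\pm n^{1/4}}$.

**Step 2: splitting the outputs.** For $u\in\mathsf T$, let $\rho^u_{>s}$ and $\rho^u_{\le s}$ be the parts of $\rho^u$ with eigenvalues above $s$ and at most $s$. Then $\sqrt{\rho^u}=S^>_u(\tau)+S^\le_u(\tau)$, where

$$S^>_u(\tau):=\sum_jQ_j\big(\rho^u_{>\tau\mu_j}\big)^{1/2},\qquad S^\le_u(\tau):=\sum_jQ_j\big(\rho^u_{\le\tau\mu_j}\big)^{1/2}.$$

The law of $\xi(\rho^u,\sigma)$ is the same for all $u\in\mathsf T$. It is that of a sum of $n$ independent bounded variables, with mean $n\chi(P)+O(1)$ and variance $nv(P)+O(1)$. By the central limit theorem,

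$$\|S_u^>(\tau_\pm)\|_2^2=\Pr[\xi(\rho^u,\sigma)>\log\tau_\pm]=1-\varepsilon'+o(1). \tag{18}$$

**Step 3: decoding.** We use a variant of Li's test [26]. Let $T_u$ be the sum over $j$ of the projections onto the ranges of $Q_j\rho^u_{>\tau_+\mu_j}$. These ranges are mutually orthogonal, and the $j$-th has dimension at most $1/(\tau_+\mu_j)$. Thus $\operatorname{Tr}[\sigma T_u]\le\nu/\tau_+$.

For $S:=S_u^>(\tau_+)$ we have $T_uS=S$ and $\operatorname{Tr}[S^\dagger\sqrt{\rho^u}]=\|S\|_2^2$. The Cauchy–Schwarz inequality then gives $\operatorname{Tr}[\rho^uT_u]\ge\|S\|_2^2$.

Decode the pair $w=(m,k)$ with the square-root measurement of the tests $T_{u(w)}$, and output its first component. Choose $b>0$ with $(1+b)\varepsilon'<\varepsilon$. By the Hayashi–Nagaoka inequality and (18),

$$1-p(w)\le(1+b)\varepsilon'+o(1)+(2+b+b^{-1})\sum_{w'\ne w}\operatorname{Tr}[\rho^{u(w)}T_{u(w')}].$$

Since $\mathbb E\rho^{u(w)}\le\kappa\sigma$, the last sum has expectation at most $N\kappa\nu/\tau_+$, which is negligible. Call $w$ *bad* if $p(w)<1-\varepsilon$. By Markov's inequality, the expected fraction of bad pairs tends to zero.

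**Step 4: bounding every measurement.** Consider any POVM $\{\Lambda_z\}$ with nonzero elements, together with lists $\mathcal L_z\subseteq\mathcal M$ of size at most $e^{n\lambda}$. Both may depend on the codebook. Put $\Lambda^m:=\sum_{z:m\in\mathcal L_z}\Lambda_z\le\mathbb I$.

Let $\mathcal P(\cdot):=\sum_jQ_j(\cdot)Q_j$ and $\hat\rho^u:=\sum_jQ_j\rho^u_{\le\tau_-\mu_j}Q_j$. Then

$$S_u^\le(\tau_-)S_u^\le(\tau_-)^\dagger\le\nu\hat\rho^u,\qquad\hat\rho^u\le\tau_-\sigma,\qquad\hat\rho^u\le\mathcal P(\rho^u). \tag{19}$$

The first inequality is Cauchy–Schwarz for a sum of $\nu$ operators, and the other two hold block by block.

We have $\Pr[M\in\mathcal L_Z]=\frac1N\sum_{m,k}\|\sqrt{\Lambda^m}\sqrt{\rho^{u(m,k)}}\|_2^2$. The triangle inequality, (18) and (19) therefore give

$$\sqrt{\Pr[M\in\mathcal L_Z]}\le\sqrt{1-\varepsilon'+o(1)}+\sqrt{\nu\Theta},\qquad\Theta:=\frac1N\sum_{m,k}\operatorname{Tr}[\hat\rho^{u(m,k)}\Lambda^m]. \tag{20}$$

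We now bound $\Theta$ uniformly over POVMs and lists. Define

$$G_u:=\sigma^{-1/2}\hat\rho^u\sigma^{-1/2},\qquad\bar G_m:=\frac1{|\mathcal K|}\sum_kG_{u(m,k)}.$$

By (19), $0\le G_u\le\tau_-\mathbb I$ and $\mathbb EG_u\le\kappa\mathbb I$. Choose $\gamma>0$ with $\lambda+3\gamma\le\min\{R',\Delta(P)\}$, and put

$$a:=e^{n(I_{\rm acc}(P)+\gamma)},\qquad s:=e^{n\gamma}\max\{1,a/|\mathcal K|\}.$$

For a fixed state $\omega$, let $\psi(\omega):=\mathbb E(\operatorname{Tr}[\omega\bar G_m]-s)_+$. This is a deterministic function and does not depend on $m$. Let

$$\Xi:=\sup_\omega\Big|\frac1{|\mathcal M|}\sum_m(\operatorname{Tr}[\omega\bar G_m]-s)_+-\psi(\omega)\Big|.$$

With $r_z:=\operatorname{Tr}[\sigma\Lambda_z]$ and $\omega_z:=\sigma^{1/2}\Lambda_z\sigma^{1/2}/r_z$, the inequality $y\le s+(y-s)_+$ gives

$$\Theta=\sum_z\frac{r_z}{|\mathcal M|}\sum_{m\in\mathcal L_z}\operatorname{Tr}[\omega_z\bar G_m]\le\frac{e^{n\lambda}s}{|\mathcal M|}+\sum_zr_z\psi(\omega_z)+\Xi. \tag{21}$$

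The first term of (21) is at most $e^{-n\gamma+O(\sqrt n)}$ by the choice of $\gamma$.

For the second term, fix $\omega$ and split $f_u:=\operatorname{Tr}[\omega G_u]$ according to whether it exceeds $a$. An average of $|\mathcal K|$ independent copies of $f_u\mathbf 1\{f_u\le a\}$ has second moment at most $\kappa^2+\kappa a/|\mathcal K|$. Since $(y-s)_+\le y^2/s$,

$$\psi(\omega)\le\mathbb E[f_u\mathbf 1\{f_u>a\}]+2\kappa^2e^{-n\gamma}.$$

For $\omega=\omega_z$, (19) gives $f_u\le\operatorname{Tr}[\rho^u\mathcal P(\Lambda_z)]/r_z$, and we also have $\operatorname{Tr}[\sigma\mathcal P(\Lambda_z)]=r_z$. Applying Lemma 9 to the POVM $\{\mathcal P(\Lambda_z)\}$ bounds the second term by $\kappa e^{-cn}+2\kappa^2e^{-n\gamma}$.

For the third term, symmetrization and contraction give $\mathbb E\,\Xi\le4\,\mathbb E\big\||\mathcal M|^{-1}\sum_m\mathsf r_m\bar G_m\big\|$. Write

$$\frac1{|\mathcal M|}\sum_m\mathsf r_m\bar G_m=\frac1N\sum_{m,k}\mathsf r_m\big(G_{u(m,k)}-\mathbb EG_u\big)+\Big(\frac1{|\mathcal M|}\sum_m\mathsf r_m\Big)\mathbb EG_u.$$

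Given the signs, the terms of the first sum are independent and centered. Each has norm at most $\tau_-$ and second moment at most $\kappa\tau_-\mathbb I$. The matrix Bernstein inequality yields

$$\frac14\mathbb E\,\Xi\le\sqrt{\frac{2\kappa\tau_-\log(2d^n)}N}+\frac{\tau_-\log(2d^n)}{3N}+\frac\kappa{\sqrt{|\mathcal M|}}.$$

This is negligible, because $\tau_-/N=e^{-n^{1/4}}$.

We can therefore fix codebooks for which both $\nu\Xi$ and the fraction of bad pairs tend to zero. For these codebooks, (20) and (21) give

$$\Pr[M\in\mathcal L_Z]\le1-\varepsilon'+o(1), \tag{22}$$

uniformly over all POVMs and all lists of size at most $e^{n\lambda}$.

**Step 5: expurgation.** Delete each message all of whose pairs are bad. For every other message, replace each bad codeword by a good codeword of the same message. The new codes have rate $R'$ and maximal error at most $\varepsilon$. The joint law of message and codeword changes by $o(1)$ in total variation, so (22) still holds.

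For any measurement outcome $Z$, apply (22) to the lists $\mathcal L_z:=\{m:\Pr[M=m|Z=z]\ge e^{-n\lambda}\}$. This gives

$$H(M|Z)\ge n\lambda\Pr[M\notin\mathcal L_Z]\ge n\lambda(\varepsilon'-o(1)),$$

as required. ∎

**Corollary 10** (Exact Fano inequality). *If $\mathscr W$ is tappable or has binary input, then for $0<R\le C$ and $0<\varepsilon<1$,*

$$\mathsf H_{\mathscr W}(R,\varepsilon)=\varepsilon\min\{R,\Delta_{\mathscr W}(R)\}.$$

*Proof.* For tappable channels, combine (13) with Theorem 8. A binary-input channel not covered by Lemma 2 has orthogonal, hence commuting, outputs. Both sides then vanish by (12). ∎

**Corollary 11** (Arbitrary channels). *For every c-q channel, $0<R\le C$ and $0<\varepsilon<1$, the bounds (6) hold. If $R\le\max_P\Delta(P)$, then $\mathsf H_{\mathscr W}(R,\varepsilon)=\varepsilon R$. If $R<C$, then $\mathsf H_{\mathscr W}(R,\varepsilon)=0$ if and only if the output states commute.*

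*Proof.* The bounds are (12) and Theorem 8. If $R\le\Delta(P)$ for some $P$, then $\chi(P)\ge R$. Hence $\Delta_{\mathscr W}(R)\ge R$, and both bounds equal $\varepsilon R$. If $R<C$, some $P$ of full support has $\chi(P)\ge R$. By the equality condition in Holevo's theorem, $\Delta_{\mathscr W}(R)=0$ exactly when the outputs commute. ∎

*Remark 6.1 (The hypothesis cannot be dropped).* Let the outputs be the BB84 states $|0\rangle,|1\rangle,|+\rangle,|-\rangle$, so that $C=\log2$. Take as codewords all $2^{n+1}$ strings that use one basis throughout. Measuring in a randomly chosen basis gives maximal error $1/2$. By [10], the accessible information of this ensemble is $\frac n2\log2$. Hence $\mathsf H_{\mathscr W}(C,\frac12)\ge\frac12\log2$.

If $\chi(P)=\log2$, then $\rho_P=\mathbb I/2$, and measuring in the more probable basis gives $I_F(P)\ge\frac12\log2$. Thus $\Delta_{\mathscr W}(C)\le\frac12\log2$, and (6) forces

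$$\mathsf H_{\mathscr W}(C,\tfrac12)=\Delta_{\mathscr W}(C)=\tfrac12\log2.$$

This equals the upper bound in (6) and is twice the lower bound. So (13) fails for this channel, and the conclusion of Theorem 3 must fail for it as well.

## Appendix A. Proof of Lemma 6

Put $\Delta_F:=\chi-I_F$. This function is continuous. It is also concave: for a mixture of input distributions with label $T$, its Jensen gap is $I(T;B)-I(T;Y)\ge0$.

We choose $F$ by a minimax argument, as in [14, Lemma 5]. The set $\mathcal S:=\{P:\chi(P)\ge R\}$ is compact and convex, and it is covered by the open sets $\{\Delta_F<\Delta_{\mathscr W}(R)+\gamma\}$. Take a finite subcover, given by POVMs $F^1,\dots,F^J$. By the minimax theorem, there is a probability vector $(\lambda_j)$ with

$$\max_{P\in\mathcal S}\sum_j\lambda_j\Delta_{F^j}(P)<\Delta_{\mathscr W}(R)+\gamma.$$

The POVM $F:=\{\lambda_jF^j_y\}_{j,y}$ has $\Delta_F=\sum_j\lambda_j\Delta_{F^j}$. The strict inequality persists if we mix $F$ with a sufficiently small amount of the POVM $\{\mathbb I/|\mathcal Y|\}$, which makes all its elements positive definite. By compactness, it also persists on $\{\chi\ge R-\beta\}$ for some $\beta>0$.

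Let $\bar P$ be the average of the laws of the $X_i$. Then $n\chi(\bar P)\ge I(X^n;B^n)\ge I(M;B^n)\ge n(R-\beta)$. Moreover,

$$\begin{aligned}
H(M|Y^n)-H(M|B^n)&\le I(X^n;B^n)-I(X^n;Y^n)\\
&=\sum_i\big[H(B_i|B^{i-1})-H(B_i|X_i)-I(X_i;Y_i|Y^{i-1})\big]\\
&\le\sum_i\big[I(X_i;B_i|Y^{i-1})-I(X_i;Y_i|Y^{i-1})\big]\\
&=\sum_i\mathbb E\,\Delta_F(P_{X_i|Y^{i-1}})\ \le\ n\Delta_F(\bar P).
\end{aligned}$$

The first inequality uses $I(X^n;B^n|M)\ge I(X^n;Y^n|M)$. The second is data processing from $B^{i-1}$ to $Y^{i-1}$, and the last is concavity. Since $\chi(\bar P)\ge R-\beta$, the final expression is at most $n(\Delta_{\mathscr W}(R)+\gamma)$. ∎

## Appendix B. Proof of Lemma 9

Winter [14, Proposition 6] proved a related tail bound from the additivity of minimum output Rényi entropies. We use a dual operator to take into account that the POVM elements sum to the identity.

For $1<\alpha\le2$ and $\Lambda\ge0$ on $\mathcal H_B$, define

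$$\varphi(\Lambda):=\Big(\sum_xP(x)\operatorname{Tr}[\rho^x\Lambda]^\alpha\Big)^{1/\alpha},\qquad\hat\varphi(\Lambda):=\sup\Big\{\sum_y\varphi(\Lambda_y):\Lambda_y\ge0,\ \sum_y\Lambda_y=\Lambda\Big\}.$$

The function $\hat\varphi$ is bounded by the trace, superadditive and positively homogeneous, so it is concave. Let $\Omega$ be a supergradient at the interior point $\mathbb I$. Homogeneity gives $\operatorname{Tr}\Omega=\hat\varphi(\mathbb I)=:\Gamma$ and $\varphi(\Lambda)\le\operatorname{Tr}[\Omega\Lambda]$ for all $\Lambda\ge0$. In particular, $\Omega\ge0$.

Applying this inequality to one tensor factor at a time gives $r_z\|g_z\|_{L^\alpha(P^{\otimes n})}\le\operatorname{Tr}[\Omega^{\otimes n}\Lambda_z]$. Since $\mathbb Eg_z=1$, the inequalities of Hölder and Markov imply, for every $a>0$,

$$\sum_zr_z\mathbb E[g_z\mathbf 1\{g_z>a\}]\le a^{-(\alpha-1)/\alpha}\sum_zr_z\|g_z\|_{L^\alpha}\le a^{-(\alpha-1)/\alpha}\,\Gamma^n. \tag{23}$$

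It remains to bound $\Gamma$. For a single-letter POVM $F$, the likelihood ratios $g=\operatorname{Tr}[\rho^xF_y]/\operatorname{Tr}[\rho_PF_y]$ lie in $[0,1/\min_xP(x)]$. On this interval, Taylor's theorem gives

$$g^\alpha\le g+(\alpha-1)g\log g+c_P(\alpha-1)^2,$$

where $c_P$ depends only on $P$. Average over $x\sim P$ and, independently, over $y$ with weights $\operatorname{Tr}[\rho_PF_y]$. By Jensen's inequality,

$$\Gamma^\alpha\le1+(\alpha-1)I_{\rm acc}(P)+c_P(\alpha-1)^2.$$

Choose $\alpha$ with $c_P(\alpha-1)\le\gamma/2$, and take $a=e^{n(I_{\rm acc}(P)+\gamma)}$. The right side of (23) is then at most $e^{-n\gamma(\alpha-1)/(2\alpha)}$. ∎
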